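# The Price of Aggregation in the Contextual-LSBM: Error Exponents of Spectral Algorithms with Few Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for the Contextual Labeled Stochastic Block Model (CLSBM) begin by merging the edge labels and node attributes into a weighted matrix. We ask what fraction of the optimal misclassification exponent is guaranteed to survive when $m$ such matrices are used, with the best possible weights. For $K$ communities, we show that this fraction is zero if $m\le K-2$ and positive if $m\ge K-1$. For $CK\le m\le K^2$ it is of order $m/K^2$, with absolute constants. The guarantees do not depend on the number of labels, the attribute dimension, the community sizes or the ratios between edge probabilities. To connect these bounds to algorithms, we also determine the misclassification exponent of spectral clustering with several aggregated matrices at logarithmic degree.

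## 1 Introduction

Community detection asks for the hidden groups of a network. Its standard model is the stochastic block model [14], in which each of $n$ nodes belongs to one of $K$ communities and the law of an edge depends on the communities of its endpoints. The labeled model (LSBM) [13, 21] allows $L$ types of edges. The CLSBM of Jin, Zhang and Zhang [16] also gives each node a Gaussian attribute vector.

Two objects are central in [16]. The first is a divergence that limits the error exponent of every algorithm. The second is an *aggregated matrix*: a weighted sum of the $L$ adjacency matrices and the Gram matrix of the attributes, whose leading eigenvectors are clustered by $k$-means. Aggregation replaces $L+1$ eigendecompositions by one and keeps the embedding small. The authors prove a polynomial error bound for this method and leave open whether it reaches the optimal exponent.

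We ask how the two objects compare quantitatively:

> *If $m$ aggregated matrices may be used, with the best weights, what fraction of the optimal exponent is guaranteed to survive?*

The reciprocal of this fraction is the factor by which aggregation can raise the signal strength needed for exact recovery. Generic weights keep all communities distinguishable, so one might expect a single matrix to lose only a factor depending on $K$. One might instead expect the number of matrices to have to grow with $L$. Both expectations are wrong. Exactly $K-1$ matrices are needed to guarantee a positive fraction, and from $CK$ matrices onward the fraction grows like $m/K^2$.

### 1.1 Organization

Section 2 discusses earlier work. Section 3.1 defines the model, Section 3.2 states the main theorem, and Section 3.3 gives its algorithmic meaning. Section 4 concludes. The proofs are in the appendices.

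### 1.2 Notations

We write $[K]=\{1,\dots,K\}$, $\mathbf e_i$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or operator norm. Powers, quotients and logarithms of vectors are entrywise. "With high probability" (w.h.p.) refers to $n\to\infty$ with all model parameters fixed. In Theorem 1 and Appendix A the constants $c,C>0$ are absolute. Elsewhere they may depend on the model and the weights, but not on $n$.

## 2 Related work and main contributions

Yun and Proutiere [21] found the optimal misclassification rate of the LSBM, extending the Chernoff–Hellinger threshold of Abbe and Sandon [3]. They use a randomly weighted matrix for initialization and then return to the individual labels. For models with attributes, the exact recovery threshold appears in [11] and a lower bound on the rate in [16]. Weights for a single aggregated matrix are studied in [7, 15, 18], while [5] concatenates all the label matrices.

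Eigenvectors alone are optimal for two symmetric communities, without attributes [2] and with them [1]. For one unlabeled graph, Zhou [22] attains the oracle risk up to a constant factor from eigenpairs and degrees. The closest results to ours concern several matrices. Dhara, Gaudio, Mossel and Sandon [10] show that with two labels one matrix is usually suboptimal, while two matrices reach the threshold. Gaudio and Liu [12] reach the threshold in the LSBM with $L$ matrices, under an eigenvalue condition. These results address whether there is any loss. To our knowledge, the size of the worst-case loss has not been bounded from either side.

Our main contribution, Theorem 1, determines exactly when the loss is bounded, and finds its order for $CK\le m\le K^2$. The difficulty is that the noise depends on the community. A label that separates one pair of communities may be overwhelming noise for another, so there is no common inner product in which to project. We reduce the problem to a selection problem for $K+1$ finite metrics. We solve that problem using greedy spanners [4], effective resistances in the spirit of [20], and sparsification of matrix sums [6, 8].

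Theorem 2 shows that the quantity in Theorem 1 is the actual exponent of spectral clustering. Its proof follows the geometric approach of [10] and the leave-one-out method of [2], extended to attributes, arbitrary weights and error counts.

## 3 Model description and main result

### 3.1 Model definition

We work at logarithmic degree, where the exponent also decides exact recovery. Throughout, $\rho=\log n$.

**Definition 1 (CLSBM).** Fix $K\ge2$, $L,d\ge1$, a positive probability vector $\alpha\in\mathbb R^K$, numbers $Q(a,b,l)=Q(b,a,l)>0$, and $\nu=(\nu_1,\dots,\nu_K)\in\mathbb R^{d\times K}$. The communities $\sigma(i)$, $i\in[n]$, are i.i.d. with law $\alpha$. Given $\sigma$, the following are independent.

- Each pair $\{i,j\}$ gets label $l\in[L]$ with probability $Q(\sigma(i),\sigma(j),l)\rho/n$, and no label otherwise.
- Each node gets an attribute $x_i\sim\mathcal N(\sqrt\rho\,\nu_{\sigma(i)},I_d)$.

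We write $A_l$ for the adjacency matrix of label $l$, and $X=(x_1,\dots,x_n)$.

**Definition 2 (Aggregated matrix).** For $\omega=(w,\gamma)\in\mathbb R^L\times\mathbb R$, let
$$
S_\omega=\sum_{l=1}^L w_lA_l+\frac\gamma nX^TX,\qquad M_\omega(a,b)=\sum_{l=1}^L w_lQ(a,b,l)+\gamma\,\nu_a^T\nu_b .
$$

The matrix of [16] has $\gamma=1$ and $w$ uniform on $[0,1]^L$. The $K\times K$ matrix $M_\omega$ is the population version of $S_\omega$.

**Assumption 1.** $M_\omega$ is nonsingular for at least one $\omega$.

This holds for almost all parameters and is weaker than the condition of [12]. We use it only to attain exponents with eigenvectors.

### 3.2 The exponent that survives aggregation

Put $\lambda_{akl}=\alpha_kQ(a,k,l)$. We write $\lambda_a\in\mathbb R^{K\times L}$ for this array and $\lambda_{ak}\in\mathbb R^L$ for its $k$-th row. The optimal exponent is
$$
D=\min_{a\ne b}\max_{t\in[0,1]}\Psi_{ab}(t),
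$$
where
$$
\Psi_{ab}(t)=\sum_{k,l}\Big[(1-t)\lambda_{akl}+t\lambda_{bkl}-\lambda_{akl}^{1-t}\lambda_{bkl}^{t}\Big]+\frac{t(1-t)}2\|\nu_a-\nu_b\|^2 .
$$
This is the expression in [16, Remark 1] multiplied by $n/\rho$. It corresponds to $n^{1-D+o(1)}$ misclassified nodes.

Let $N_i(k,l)$ count the edges of label $l$ from node $i$ to community $k$, and put $T_i=(N_i/\rho,\ x_i/\sqrt\rho)$. For a node of community $a$, the large deviation rate of $T_i$ at a point $y=(q,x)$ with $q\ge0$ is
$$
I_a(y)=\sum_{k,l}\kappa(q_{kl},\lambda_{akl})+\tfrac12\|x-\nu_a\|^2,\qquad \kappa(q,\lambda)=q\log\frac q\lambda-q+\lambda .
$$
We set $I_a=\infty$ if $q$ has a negative entry. Summing row $i$ of $S_\omega/\rho$ over each community gives, to first order, the vector $Y_\omega(T_i)\in\mathbb R^K$, where
$$
Y_\omega(q,x)_k=\sum_lw_lq_{kl}+\gamma\alpha_k\nu_k^Tx .
$$
Two nodes look alike after aggregation when these vectors agree. For a subspace $W\subseteq\mathbb R^{L+1}$ we therefore define
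$$
D_W(a,b)=\min\Big\{\max\big(I_a(y),I_b(y')\big):\ Y_\omega(y)=Y_\omega(y')\ \text{ for all }\omega\in W\Big\},\tag{1}
$$
$$
D_W=\min_{a\ne b}D_W(a,b),\qquad D_m=\sup_{\dim W\le m}D_W .
$$
For $W=\mathbb R^{L+1}$ one may take $y=y'$ in (1), after projecting $x$ and $x'$ onto the span of the $\nu_k$. Since $\Psi_{ab}(t)=\min_y[(1-t)I_a(y)+tI_b(y)]$, the minimax theorem then gives $D_W=D$. Hence $D_m\le D$ for all $m$.

The guaranteed fraction is
$$
\mathcal R(K,m)=\inf\ D_m/D,
$$
where the infimum is over all $L,d,\alpha,Q,\nu$ with $K$ communities that satisfy Assumption 1. That assumption implies $D>0$.

**Theorem 1 (Price of aggregation).** *There are absolute constants $c,C>0$ such that, for every $K\ge2$:*

1. *$\mathcal R(K,m)=0$ for $m\le K-2$, whereas $\mathcal R(K,K-1)\ge 1/(96K^4)$.*
2. *For $CK\le m\le K^2$,*
$$
c\,\frac m{K^2}\ \le\ \mathcal R(K,m)\ \le\ \frac{2m}{K(K-1)} .
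$$
*The upper bound holds for every $m$.*

*Proof.* See Appendix A. ∎

The upper bound in part 2 comes from models with equal community sizes and nearly equal edge probabilities. The models behind part 1 satisfy the bounded-ratio assumption of [16] with ratio $2$, but have very unequal community sizes. Equal sizes do not change the threshold to first order.

**Remark 1.** Even if the infimum is restricted to $\alpha_1=\dots=\alpha_K$, it is zero whenever $m<K-\sqrt{2K}$. This is proved in Appendix B.

### 3.3 Spectral community detection with several matrices

#### 3.3.1 The algorithm

Call $\omega_1,\dots,\omega_m$, with $\omega_r=(w^{(r)},\gamma_r)$, *nonredundant* if the nonzero $w^{(r)}$ are linearly independent and at most one $w^{(r)}$ is zero. Every subspace has such a basis. The weights may depend on the model parameters, but not on $n$ or the sample.

> **Algorithm 1: Spectral detection with $m$ matrices**
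>
> **Input:** $A_1,\dots,A_L$, $X$, and nonredundant weights $\omega_1,\dots,\omega_m$.
>
> **Step 1 (embedding).** Let $U_r$ hold the orthonormal eigenvectors of $S_{\omega_r}$ whose eigenvalues have modulus at least $\rho^{3/4}$. Embed node $i$ as
> $$z_i=\Big(\tfrac{\sqrt n}{\rho}\,U_r^TS_{\omega_r}\mathbf e_i\Big)_{r\in[m]}.$$
>
> **Step 2 (rounding).** Choose pairwise disjoint convex cells $C_1,\dots,C_K$, possibly depending on all the data.
>
> **Output:** Assign $i$ to community $a$ if $z_i\in C_a$.

Errors are counted up to a permutation of the communities, and a node in no cell counts as an error. Step 2 includes $k$-means and the linear score rules of [10, 12].

#### 3.3.2 Theoretical guarantee

**Theorem 2 (Exponent of Algorithm 1).** *Let $W=\operatorname{span}(\omega_1,\dots,\omega_m)$ and $\varepsilon>0$.*

*(a) If $D_W<1$, then w.h.p. every choice of cells misclassifies at least $n^{1-D_W-\varepsilon}$ nodes.*

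*(b) Suppose $M_{\omega_r}$ is nonsingular whenever $w^{(r)}\neq0$. Given the model parameters, one can compute cells in polynomial time that w.h.p. misclassify at most $n^{1-D_W+\varepsilon}$ nodes.*

*Proof.* See Appendix C. ∎

Under Assumption 1, the hypothesis of (b) does not reduce the supremum $D_m$. If $m\le L$, it is met by a generic small perturbation of any $m$ weight vectors, and $D_W$ is lower semicontinuous in these vectors because the sublevel sets of $I_a$ are compact. If $m>L$, take $L$ generic vectors together with $(0,1)$. Thus algorithms with at most $m$ matrices can achieve exact recovery if $D_m>1$, and their best error exponent is $D_m$ if $D_m<1$.

Replacing $(Q,\nu)$ by $(tQ,\sqrt t\,\nu)$ multiplies both $D$ and $D_m$ by $t$. So for every $K\ge3$ and $\varepsilon>0$ there is a model in which exact recovery is possible, yet Algorithm 1 with at most $K-2$ matrices misclassifies at least $n^{1-\varepsilon}$ nodes w.h.p. In that model $M_\omega$ is positive definite for all $w>0$, so the method of [16] is an instance of Algorithm 1 for almost every draw of its weights. At logarithmic degree, this answers the closing question of [16] negatively, and no retuning of the weights changes the answer.

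## 4 Conclusion

A positive share of the optimal exponent is guaranteed exactly when at least $K-1$ aggregated matrices are used. For $CK\le m\le K^2$ the share is of order $m/K^2$. We have not optimized the constants. In the window $K-1\le m<CK$, our bounds place the share only between the orders $K^{-4}$ and $K^{-1}$. The negative results concern rounding of the embedding, and do not restrict algorithms that reclassify nodes from their individual edges. Extending Theorem 2 below logarithmic degree remains open.

## Appendix A. Proof of Theorem 1

Section A.1 proves the two upper bounds, and Section A.2 treats $m=K-1$. Section A.3 reduces the remaining lower bound to a problem about metrics, which Sections A.4 and A.5 solve for large and small $m/K$.

### A.1 Upper bounds

In both examples $\nu=0$, and we take $x=x'=0$ in (1). Let $V=\{w:(w,\gamma)\in W\}$. The constraint in (1) then says that every row of $q-q'$ is orthogonal to $V$.

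**Fewer than $K-1$ matrices.** Let $B\ge2$ and $L=K-1$, and set
$$
\alpha_k\propto B^{-3k},\qquad Q(a,b,l)=\frac{1+\mathbf 1\{a=b=l\}}{\alpha_l}.
$$
For $w>0$, the matrix $M_\omega$ is a positive multiple of the all-ones matrix plus a diagonal matrix with $K-1$ positive entries and one zero. It is therefore positive definite.

Here $\lambda_{akl}=B^{3(l-k)}(1+\mathbf 1\{a=k=l\})$. For $a<b$, the arrays $\lambda_a$ and $\lambda_b$ equal $2$ and $1$ at $(k,l)=(a,a)$. Taking $t=1/2$ gives $D\ge(\sqrt2-1)^2/2$.

If $\dim W\le K-2$, there is a nonzero $z\perp V$. Choose $j$ maximizing $|z_j|B^{-j}$ and normalize $z_j=1$, so that $|z_l|\le B^{l-j}$. The arrays $\lambda_j$ and $\lambda_K$ differ only at $(j,j)$, and there by $1$. At each position $(j,l)$ with $l\ne j$, add $\max(z_l,0)$ to $\lambda_j$ and $\max(-z_l,0)$ to $\lambda_K$. Call the results $q$ and $q'$.

Row $j$ of $q-q'$ is $z$ and the other rows vanish, so the pair is feasible. Since
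$$
\kappa(\lambda+u,\lambda)\le u\log(1+u/\lambda)\qquad(u\ge0),\tag{2}
$$
we obtain
$$
D_W(j,K)\le\sum_{r\in\mathbb Z\setminus\{0\}}B^r\log(1+B^{-2r})\le \frac{C\log B}B .
$$
This bound is uniform in $W$. Letting $B\to\infty$ gives $\mathcal R(K,K-2)=0$.

**The bound $2m/(K(K-1))$.** Take $\alpha$ uniform, and use one label for each unordered pair $\{a,b\}$, with $a=b$ allowed. Choose $Q$ so that $\lambda_{ak}=\mathbf 1+\epsilon\,\mathbf e_{\{a,k\}}$. Weight one on the labels $\{a,a\}$ and zero elsewhere verifies Assumption 1. Taking $t=1/2$ gives
$$
D\ge K(\sqrt{1+\epsilon}-1)^2=K\epsilon^2/4+O_K(\epsilon^3).
$$

Let $\Pi$ be the orthogonal projection onto $V$. For a pair $a,b$, put $p_k=\Pi(\mathbf e_{\{b,k\}}-\mathbf e_{\{a,k\}})$. The rows $q_k=\lambda_{ak}+\epsilon p_k/2$ and $q_k'=\lambda_{bk}-\epsilon p_k/2$ are feasible. Taylor expansion gives, uniformly in $W$,
$$
D_W(a,b)\le\frac{\epsilon^2}8\sum_k\|\Pi(\mathbf e_{\{b,k\}}-\mathbf e_{\{a,k\}})\|^2+O_K(\epsilon^3).
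$$
Moreover,
$$
\sum_{a<b}\sum_k\|\Pi(\mathbf e_{\{b,k\}}-\mathbf e_{\{a,k\}})\|^2\le K\sum_{a,k}\|\Pi\mathbf e_{\{a,k\}}\|^2\le2K\operatorname{tr}\Pi\le2Km .
$$
So some pair has $D_W(a,b)\le\frac{K\epsilon^2}4\,m/\binom K2+O_K(\epsilon^3)$. Letting $\epsilon\to0$ proves the bound.

### A.2 Channels, and the case of $K-1$ matrices

We split the information into $K+1$ *channels*. Channel $k\in[K]$ consists of the edges into community $k$, and channel $0$ consists of the attributes. Define
$$
H_k^W(a,b)=\sup_{(f,0)\in W}\ \frac12\sum_l\Big[\lambda_{akl}(1-e^{f_l})+\lambda_{bkl}(1-e^{-f_l})\Big]\qquad(k\ge1),
$$
$$
H_0^W(a,b)=\tfrac18\|\nu_a-\nu_b\|^2\,\mathbf 1\{(0,1)\in W\}.
$$
These quantities are symmetric in $a,b$ and increasing in $W$. Write $H_k$ for their values at $W=\mathbb R^{L+1}$. For $k\ge1$,
$$
H_k(a,b)=\tfrac12\big\|\sqrt{\lambda_{ak}}-\sqrt{\lambda_{bk}}\big\|^2,
$$
attained at $f=\frac12\log(\lambda_{bk}/\lambda_{ak})$. As $a,b$ vary, these maximizers span at most $K-1$ dimensions. Hence any one channel can be *included in full*, meaning $H_k^W=H_k$, by adding at most $K-1$ dimensions to $W$.

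We have
$$
D_W(a,b)\ge\sum_{k=0}^KH_k^W(a,b),\qquad \sum_{k=0}^KH_k(a,b)\ge \frac D2 .\tag{3}
$$
For the first inequality, bound the maximum in (1) below by the average. In row $k$, apply $\kappa(q,\lambda)\ge fq-\lambda(e^f-1)$ to $q$ with $f$ and to $q'$ with $-f$. The linear terms cancel by feasibility. If $(0,1)\in W$, then $x$ and $x'$ have the same projection onto the span of the $\nu_k$, which gives the term $H_0^W$. The second inequality holds because its left side is $\Psi_{ab}(1/2)$, and $\Psi_{ab}$ is concave and nonnegative.

We also need a bound for a single weight vector. Let $(f,0)\in W$ with $\|f\|_\infty\le1$. Put $\Delta=|\langle f,\lambda_{ak}-\lambda_{bk}\rangle|$, and let $v\ge\langle f^2,\lambda_{ak}+\lambda_{bk}\rangle$ be positive. Testing with $\pm tf$ and using $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$
H_k^W(a,b)\ge\max_{0\le t\le1}\frac{t\Delta-t^2v}2\ge\min\Big(\frac{\Delta^2}{8v},\frac\Delta4\Big).\tag{4}
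$$

**Proof that $\mathcal R(K,K-1)\ge1/(96K^4)$.** We show that one weight vector splits any $\mathcal A\subseteq[K]$ with $|\mathcal A|\ge2$ into two nonempty parts, so that every pair across the split has exponent at least $D/(96K^4)$. Starting from $[K]$, a total of $K-1$ splits then separates all pairs.

Pick distinct $a,b\in\mathcal A$. By (3), some channel has $H_k(a,b)\ge D/(3K)$.

If $k=0$, use the weight $(0,1)$. Project the points $\nu_u$, $u\in\mathcal A$, onto the direction $\nu_b-\nu_a$, and split at the largest gap. Every crossing pair has $H_0^W\ge D/(3K^3)$.

If $k\ge1$, let $\bar\lambda$ and $\underline\lambda$ be the entrywise maximum and minimum of $\lambda_{uk}$ over $u\in\mathcal A$. Entrywise,
$$
\sum_{u\in\mathcal A}\frac{(\lambda_{uk}-\lambda_{ak})^2}{\bar\lambda}\ge\frac{(\bar\lambda-\underline\lambda)^2}{4\bar\lambda}\ge\frac14\big(\sqrt{\lambda_{ak}}-\sqrt{\lambda_{bk}}\big)^2 .
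$$
So for some $u\in\mathcal A$, the vector $f=(\lambda_{uk}-\lambda_{ak})/\bar\lambda$ satisfies
$$
h:=\langle f,\lambda_{uk}-\lambda_{ak}\rangle=\langle f^2,\bar\lambda\rangle\ge \frac{H_k(a,b)}{2K}\ge\frac D{6K^2}.
$$
Also $\|f\|_\infty\le1$. Use the weight $(f,0)$, and split $\mathcal A$ at the largest gap among the numbers $\langle f,\lambda_{u'k}\rangle$, $u'\in\mathcal A$. For a crossing pair, (4) applies with $\Delta\ge h/K$ and $v=2h$. It gives $H_k^W\ge h/(16K^2)\ge D/(96K^4)$. This proves part 1.

### A.3 Reduction to metrics

For $g:[K]\to\mathbb R$ and a pair $e=\{a,b\}$, write $g(e)=|g(a)-g(b)|$. A *probe* of channel $k$ is a function $g$, together with a subspace $W_g$ of dimension at most two, such that
$$
H_k^{W_g}(e)\ge\frac D{64}\,g(e)^2\quad\text{for all pairs }e.\tag{5}
$$

**Claim 1.** *For each channel $k$ and pair $e_0=\{a,b\}$, there is a probe with $g(e_0)^2\ge2H_k(e_0)/D$.*

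*Proof.* We may assume $H_k(e_0)>0$. For $k=0$, take $W_g=\operatorname{span}\{(0,1)\}$ and $g(u)=\sqrt{8/D}\,\|\nu_u-\nu_a\|$.

For $k\ge1$, put
$$
f=\frac{\lambda_{bk}-\lambda_{ak}}{\lambda_{ak}+\lambda_{bk}},\qquad h=\langle f,\lambda_{bk}-\lambda_{ak}\rangle=\langle f^2,\lambda_{ak}+\lambda_{bk}\rangle\ge2H_k(e_0).
$$
Let $W_g$ be spanned by $(f,0)$ and $(f^2,0)$. The second vector detects the communities in which the first is noisy. Give each pair $e$ the length $\sqrt{H_k^{W_g}(e)}$, and let $g$ be $8/\sqrt D$ times the shortest-path distance from $a$. Then (5) holds. It remains to show that every path from $a$ to $b$ has length at least $\sqrt h/8$.

Suppose some path is shorter, and put $v_u=\langle f^2,\lambda_{uk}\rangle$. Since $f^4\le f^2$, applying (4) to $f^2$ gives
$$
H_k^{W_g}(u,u')\ge\frac{(v_u-v_{u'})^2}{8(v_u+v_{u'})}\ge\frac18\big(\sqrt{v_u}-\sqrt{v_{u'}}\big)^2 .
$$
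As $v_a\le h$, every vertex of the path has $v_u\le(1+\sqrt8/8)^2h\le2h$.

Now apply (4) to $f$ with $v=4h$. Each step has $H_k^{W_g}<h/64$, which excludes $\Delta>8h$. Hence its $\Delta$ is at most $\sqrt{32h}$ times its length. Summing along the path gives $h\le\sqrt{32}\,h/8<h$, a contradiction. ∎

Fix one such probe for every $k$ and $e_0$. For a set $F$ of these probes, let $\delta_k^F(e)$ be the largest $g(e)$ over the probes of channel $k$ in $F$, or zero if there are none. Write $\delta_k$ when $F$ is the whole family. These are pseudometrics on $[K]$, and (3) with Claim 1 gives
$$
\sum_{k=0}^K\delta_k(e)^2\ge1\quad\text{for all }e.\tag{6}
$$
Suppose $W$ contains $W_g$ for all $g\in F$, and includes the channels of a set $J$ in full. This takes at most $2|F|+K|J|$ dimensions. By (3) and (5),
$$
D_W(e)\ge\frac D{64}\max\Big\{\sum_k\delta_k^F(e)^2,\ \sum_{k\in J}\delta_k(e)^2\Big\}.\tag{7}
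$$

It therefore suffices to prove the following for all $K$ larger than an absolute constant $K_0$:

> For every power of two $s\le K$, there are $F$ and $J$ with $|F|\le CsK$ and $|J|\le2s$ for which the maximum in (7) is at least $cs/K$ for every pair $e$.

Indeed, choosing $s$ proportional to $m/K$ then gives part 2. For $K\le K_0$, part 2 follows from part 1 after decreasing $c$.

### A.4 The case $s\ge\log^8K$

Let $\pi_k(e)=\delta_k(e)^2/\sum_{k'}\delta_{k'}(e)^2$. By (6), $\pi_k(e)\le\delta_k(e)^2$. Put
$$
j=\lceil\sqrt s\rceil,\qquad\theta=\min\Big(\frac12,\frac{s^{5/4}}K\Big),\qquad\ell=\Big\lceil\frac{2\log K}{\log s}\Big\rceil .
$$
Call $e$ *concentrated* if its $j$ largest values $\pi_k(e)$ sum to at least $\theta$, and *spread* otherwise.

**Spread pairs.** Put each channel in $J$ independently with probability $p=s/(K+1)$. For a spread pair, the values outside the largest $j$ sum to at least $1/2$, and each is at most $\theta/j\le s^{3/4}/K$. Chernoff's inequality gives
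$$
\mathbb P\Big(\sum_{k\in J}\pi_k(e)<\frac p4\Big)\le e^{-s^{1/4}/24}\le e^{-(\log K)^2/24}.
$$
Also $|J|\le2s$ with probability at least $1/2$. By a union bound, for large $K$ one such set $J$ serves all spread pairs.

**Concentrated pairs.** We adapt the greedy spanner argument of [4] to the pseudometric $\delta^F=(\sum_k(\delta_k^F)^2)^{1/2}$. Start with $F=\emptyset$. While some concentrated pair has $\delta^F(e)<\sqrt\theta/(2\ell)$, select it, and add probes attaining $\delta_k(e)$ in its $j$ largest channels. Afterwards $\delta^F(e)\ge\sqrt\theta$.

The selected pairs form a graph with no cycle of length at most $2\ell$. To see this, suppose there were such a cycle, and consider the moment just after its earliest edge was treated. That edge has length at least $\sqrt\theta$. Each other edge is selected later and $\delta^F$ only increases, so each has length less than $\sqrt\theta/(2\ell)$. This violates the triangle inequality.

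Such a graph has at most $K(K^{1/\ell}+1)$ edges. Otherwise it would have a subgraph of minimum degree greater than $K^{1/\ell}+1$, in which a ball of radius $\ell$ has more than $K$ vertices. Since $K^{1/\ell}\le\sqrt s$, we get $|F|\le4sK$.

At the end, every concentrated pair has $\delta^F(e)^2\ge\theta/(4\ell^2)$. This is at least $cs/K$ for both possible values of $\theta$. First, $\ell^2\le C\log^2K\le Cs^{1/4}$. Second, $\ell^2s/K\le C$, because $\ell\le4$ when $s\ge\sqrt K$, and $s/K\le K^{-1/2}$ otherwise.

### A.5 The case $s<\log^8K$

Here the union bound of Section A.4 is too costly, and we use matrix sparsification with $J=\emptyset$. For a positive semidefinite $K\times K$ matrix $G$ and $e=\{a,b\}$, write $G[e]=(\mathbf e_a-\mathbf e_b)^TG(\mathbf e_a-\mathbf e_b)$. Call $G$ an *atom* of channel $k$ if some set $F$ of at most $2s$ probes satisfies $G[e]\le\delta_k^F(e)^2$ for all $e$.

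Put
$$
h_k(e)=\min(\delta_k(e)^2,1)\,\mathbf 1\Big\{\delta_k(e)^2\ge\frac1{2K+2}\Big\}.
$$
By (6), $\sum_kh_k(e)\ge1/2$.

**Claim 2.** *For each channel $k$, some convex combination $\bar G_k$ of its atoms satisfies $\bar G_k[e]\ge c\frac sKh_k(e)$ for all $e$.*

*Proof.* We drop the index $k$. All atoms constructed below belong to one finite set, which includes $0$. By the minimax theorem and continuity, it suffices to show that for any weights $\beta_e>0$ one of these atoms satisfies
$$
\sum_e\beta_eG[e]\ge c\,\frac sK\,\mathcal E,\qquad\text{where }\ \mathcal E=\sum_e\beta_eh(e).\tag{8}
$$
We may assume $\mathcal E>0$.

Let $\mathcal L$ be the Laplacian with edge weights $\beta$, and let $R_e=\mathcal L^+[e]$ be the effective resistance. Taking the trace of $\mathcal L^+\mathcal L$ gives Foster's identity, and Cauchy–Schwarz gives the Dirichlet bound:
$$
\sum_e\beta_eR_e=K-1,\qquad\sum_e\beta_e\,\phi(e)^2\ge\frac{\phi(e_0)^2}{R_{e_0}}\quad\text{for all }\phi:[K]\to\mathbb R\text{ and all }e_0.\tag{9}
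$$
By the identity, the pairs with $h(e)/R_e\ge\mathcal E/(2K)$ contribute at least half of $\mathcal E$. Their values $h(e)$ lie in $[1/(2K+2),1]$. Hence there are a dyadic number $\tau$ and a set $\mathcal C$ of these pairs such that $\tau^2\le h(e)<4\tau^2$ on $\mathcal C$, and $\mathcal C$ contributes at least $c\mathcal E/\log K$.

Let $\mathcal U$ be a maximal set of endpoints of pairs in $\mathcal C$ whose mutual $\delta$-distances are at least $\tau/5$.

*Case 1: $|\mathcal U|\le K^{1/4}$.* Map each endpoint to a point of $\mathcal U$ within distance $\tau/5$. Some pair $\{u,u'\}$ receives members of $\mathcal C$ that contribute at least $c\mathcal E/(\sqrt K\log K)$. Let the probe $g$ attain $\delta(u,u')$, which is at least $3\tau/5$. Probes are $1$-Lipschitz for $\delta$, so $g(e)\ge\tau/5$ on all these members. The atom $gg^T$ satisfies (8), since $s<\log^8K$ and $K$ is large.

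*Case 2: $|\mathcal U|>K^{1/4}$.* For large $K$ we have $|\mathcal U|\ge(4s)^{\log_2s}$. Lemma 1 gives points $u_1,\dots,u_s\in\mathcal U$ and at most $s-1$ probes that keep them at mutual distance at least $\tau/20$. For each $i$, choose $e_i\in\mathcal C$ containing $u_i$, and add a probe attaining $\delta(e_i)\ge\tau$. Call the resulting set $F$, and put
$$
\phi_i(u)=\max\big(\tau/40-\delta^F(u_i,u),\,0\big),\qquad G=\frac12\sum_{i=1}^s\phi_i\phi_i^T .
$$
The functions $\phi_i$ are $1$-Lipschitz for $\delta^F$ and have disjoint supports. At most two of them vary across any given pair, so $G$ is an atom. Since $\phi_i(e_i)=\tau/40$, (9) gives
$$
\sum_e\beta_eG[e]\ge\frac12\sum_{i=1}^s\frac{(\tau/40)^2}{R_{e_i}}\ge c\sum_{i=1}^s\frac{h(e_i)}{R_{e_i}}\ge \frac{cs\,\mathcal E}{2K}.
$$
This proves (8). ∎

We now use the sparsification theorem of de Carli Silva, Harvey and Sato [8]:

> For positive semidefinite $N\times N$ matrices $B_t$ of any rank, there are $y_t\ge0$, at most $CN$ of them nonzero, with $\sum_tB_t\preceq\sum_ty_tB_t\preceq2\sum_tB_t$.

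List the atoms $G_t$ of all the mixtures $\bar G_k$, with channels $k_t$ and mixture weights $p_t$. Apply the theorem to the block-diagonal matrices
$$
B_t=p_t\operatorname{diag}\big(G_t,\ \mathbf e_{k_t}\mathbf e_{k_t}^T\big),
$$
which have size $2K+1$. The second block shows that the new weights $y_tp_t$ sum to at most $2$ in each channel.

Let $F$ collect the probes of the atoms with $y_t>0$. Then $|F|\le CsK$, and for every pair $e$,
$$
2\sum_k\delta_k^F(e)^2\ge\sum_ty_tp_tG_t[e]\ge\sum_k\bar G_k[e]\ge\frac{cs}{2K}.
$$
This completes the proof of Theorem 1. ∎

## Appendix B. Proof of Remark 1

Let $r$ be the least positive integer with $r(r+3)/2\ge K$, and let $L=K-r$. Minimality gives $r(r+1)/2\le K$. Hence $r\le\sqrt{2K}$ and $r-1\le L\le r(r+1)/2$.

Assign to the labels distinct unordered pairs $\{s_l,t_l\}$ from $[r]$, with $s_l=t_l$ allowed, and include $\{1,1\},\dots,\{r-1,r-1\}$ among them. Divide the communities into $r$ groups: community $l\in[L]$ is in group $s_l$, and community $L+s$ is in group $s$. Take $\alpha$ uniform, $\nu=0$ and $B\ge4$, and set
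$$
\lambda_{akl}=\begin{cases}1+\mathbf 1\{a=l\}+\mathbf 1\{k=l\}&\text{if the groups of $a$ and $k$ form the pair }\{s_l,t_l\},\\ B&\text{otherwise.}\end{cases}
$$

If two communities share a group, one of them is some $l\in[L]$, and their arrays equal $2$ and $1$ at $(L+t_l,l)$. If their groups differ, one of the groups is some $s\le r-1$. In row $L+s$, at the label of $\{s,s\}$, one array is then at most $2$ and the other equals $B$. Thus $D\ge(\sqrt2-1)^2/2$.

Let $m<K-\sqrt{2K}$, so that $m<L$. With $V$ as in Section A.1, choose $z\perp V$ and $j$ with $z_j=1=\|z\|_\infty$. The arrays of communities $j$ and $L+s_j$ differ by $1$ at $(k,j)$ for each $k$ in group $t_j$, and nowhere else. In those rows, every other label has rate $B$. Add the positive and negative parts of $z_l$, $l\ne j$, to those rows as in Section A.1. The resulting pair is feasible, and (2) gives $D_W\le K^2/B$.

To enforce Assumption 1, add one more label with $\lambda_{ak,L+1}=(1+\mathbf 1\{a=k\})/B$. Choose $z$ orthogonal to the projection of $V$ onto the original labels, and set $q=q'=0$ on the new label. This adds at most $2K/B$ to the bound. Letting $B\to\infty$ finishes the proof. ∎

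## Appendix C. Proof of Theorem 2

Here and in Lemmas 2 and 3, we condition on an assignment $\sigma$ whose community sizes are within $n^{2/3}$ of $n\alpha$. This event holds w.h.p. We write $Z$ for the $n\times K$ membership matrix.

### C.1 Part (a)

We may assume $D_W+\varepsilon<1$. Fix a matrix $\Theta_r^0$ whose columns are a basis of the range of $M_{\omega_r}$, and define the linear map
$$
\mathcal P(y)=\big((\Theta_r^0)^TY_{\omega_r}(y)\big)_{r\in[m]} .
$$
By Lemma 3, after an invertible linear change of coordinates we have $z_i=\mathcal P(T_i)+o(1)$, uniformly in $i$. Such a change preserves the convexity and disjointness of the cells.

The map $\mathcal P$ is onto. Indeed, suppose $\sum_r\theta_r^TY_{\omega_r}$ vanishes identically, with each $\theta_r$ in the range of $M_{\omega_r}$. The coefficients of $q$ give $\sum_r\theta_{rk}w^{(r)}=0$ for every $k$. By nonredundancy, $\theta_r=0$ whenever $w^{(r)}\ne0$. At most one index $r$ remains. If $\gamma_r=0$, then $M_{\omega_r}=0$ and $\theta_r=0$. Otherwise $\theta_r=\nu^Tv$ for some $v$, and evaluating at $x=v$ gives $\sum_k\alpha_k\theta_{rk}^2=0$.

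Choose $a,b,y,y'$ attaining $D_W$, so that $\mathcal P(y)=\mathcal P(y')$. Adding the same small positive number to every entry of $q$ and $q'$ preserves this equality. The perturbed points have open neighborhoods $\mathcal O$ and $\mathcal O'$ on which $I_a$ and $I_b$, respectively, are less than $D_W+\varepsilon/2$.

Since $\mathcal P$ is onto, the set $\mathcal P(\mathcal O)\cap\mathcal P(\mathcal O')$ is open and nonempty. Choose a full-dimensional simplex with vertices in this set, and let $p$ be its barycenter. For small $\eta>0$, moving each vertex by at most $2\eta$ keeps $p$ in the convex hull.

By Lemma 2(b), w.h.p. each vertex has at least $n^{1-D_W-\varepsilon}$ embedded nodes of community $a$ within distance $2\eta$. The same holds for community $b$. If fewer nodes than this are misclassified, each of these groups contains a correctly classified node. Then $p$ lies in the cells of both $a$ and $b$, a contradiction. ∎

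### C.2 Part (b)

We may assume $\varepsilon<D_W$. Let $\Theta_r$ be given by Lemma 3. Every vector $Y_{\omega_r}(y)$ lies in the range of $\operatorname{diag}(\alpha)\Theta_r$. This is clear if $M_{\omega_r}$ is nonsingular. If $w^{(r)}=0$, it follows from $Y_{\omega_r}(q,x)=\gamma_r\operatorname{diag}(\alpha)\nu^Tx$. Writing $z_i^{(r)}$ for the $r$-th block of $z_i$, Lemma 3 therefore gives, uniformly in $i$,
$$
\operatorname{diag}(\alpha)\,\Theta_rz_i^{(r)}=Y_{\omega_r}(T_i)+o(1).\tag{10}
$$

**Estimating the linear map in (10).** Put $\mathcal Y=(Y_{\omega_r})_{r\in[m]}$. The points $\mathcal Y(\lambda_a,\nu_a)$ are distinct, because $D_W>0$. All but $o(n)$ nodes have $T_i=(\lambda_{\sigma(i)},\nu_{\sigma(i)})+o(1)$. So the $z_i$, which are bounded, concentrate around $K$ points at mutual distance at least $c$. Choose $K$ of the $z_i$ as centers so as to minimize the $k$-means cost. That cost is $o(n)$, so the resulting partition has $o(n)$ errors.

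The empirical sizes, label densities and attribute means of its parts consistently estimate $(\alpha,Q,\nu)$, since $\max_i\|T_i\|=O(1)$. Name the parts by the best match with the known parameters. This is correct up to a permutation preserving $(\alpha,Q,\nu)$, which we may absorb into $\sigma$.

Let $\tilde Z$ be the resulting membership matrix. Lemma 3 gives $n^{-1/2}\tilde Z^TU_r=\operatorname{diag}(\alpha)\Theta_r+o(1)$. By (10), we have computed a linear map sending every $z_i$ to $\mathcal Y(T_i)+o(1)$.

**Choosing the cells.** Let $\mathcal K_a=\{y:I_a(y)\le D_W-\varepsilon/2\}$. By (1), the compact convex sets $\mathcal Y(\mathcal K_a)$ are pairwise disjoint. They do not depend on $n$. Choose disjoint open convex polyhedra containing them, and let the cells be the preimages of these polyhedra under the computed map.

For a fixed small $\eta>0$, node $i$ is then correctly classified whenever $T_i$ is within distance $\eta$ of $\mathcal K_{\sigma(i)}$. By Lemma 2(a), the expected number of other nodes is at most $n^{1-D_W+\varepsilon/2+o(1)}$. Markov's inequality finishes the proof. ∎

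## Appendix D. Technical lemmas

The first lemma concerns one channel, in the notation of Section A.3. Its proof is a separating-tree argument in the spirit of [19].

**Lemma 1.** *Let the points of $\mathcal U\subseteq[K]$ have mutual $\delta$-distances at least $\eta>0$. If $2^j\le s$ and $|\mathcal U|\ge(4s)^j$, there are $2^j$ points of $\mathcal U$ and a set $F$ of at most $2^j-1$ probes such that these points have mutual $\delta^F$-distances at least $\eta/4$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Start with $\mathcal U'=\mathcal U$, and perform the following round at most $2^j-1$ times.

Choose a probe $g$ that varies by at least $\eta$ on $\mathcal U'$. Changing its sign and adding a constant does not affect distances, so we may assume that $\min_{\mathcal U'}g=0$ and that $g\ge\eta/2$ on at least half of $\mathcal U'$. If more than $|\mathcal U'|/(2s)$ points of $\mathcal U'$ have $g<\eta/4$, stop. Otherwise set aside one point with $g=0$, and replace $\mathcal U'$ by $\mathcal U'\cap\{g\ge\eta/4\}$.

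Throughout, $|\mathcal U'|\ge(1-\frac1{2s})^s|\mathcal U|\ge|\mathcal U|/2$. If all rounds are completed, the points set aside and one surviving point have the required property.

If we stop, each of $\mathcal U'\cap\{g<\eta/4\}$ and $\mathcal U'\cap\{g\ge\eta/2\}$ has at least $(4s)^{j-1}$ points. Apply the induction hypothesis to both, and add the probe $g$. ∎

**Lemma 2.** *(a) If $\sigma(i)=a$ and $\mathcal B$ is closed, then $\limsup_n\rho^{-1}\log\mathbb P(T_i\in\mathcal B)\le-\inf_{\mathcal B}I_a$.*

*(b) If $\mathcal B$ is open and $\inf_{\mathcal B}I_a<\beta<1$, then w.h.p. at least $n^{1-\beta}$ nodes of community $a$ have $T_i\in\mathcal B$.*

*Proof.* By independence,
$$
\frac1\rho\log\mathbb E\,e^{\rho\langle(f,u),T_i\rangle}\ \longrightarrow\ \sum_{k,l}\lambda_{akl}(e^{f_{kl}}-1)+u^T\nu_a+\frac{\|u\|^2}2 .
$$
The Gärtner–Ellis theorem [9, Theorem 2.3.6] states that an everywhere finite and differentiable limit yields a large deviation principle whose rate is its Legendre transform. Here that transform is $I_a$, which proves (a).

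For (b), take a set $\mathcal N$ of $\lfloor n/\rho^3\rfloor$ nodes of community $a$. Define $T_i'$ like $T_i$, but ignoring edges inside $\mathcal N$. The $T_i'$, $i\in\mathcal N$, are i.i.d. and obey the same large deviation principle.

Choose an open ball $\mathcal B'$ with closure in $\mathcal B$ and $\inf_{\mathcal B'}I_a<\beta$. The number of $i\in\mathcal N$ with $T'_i\in\mathcal B'$ is binomial with mean at least $n^{1-\beta+c}$, so it exceeds $n^{1-\beta}$ w.h.p.

Finally, a node has at least $\rho/\log\rho$ neighbors in $\mathcal N$ with probability at most $(C/\rho^2)^{\rho/\log\rho}=n^{-2+o(1)}$. Hence $\max_{i\in\mathcal N}\|T_i-T_i'\|=o(1)$ w.h.p. ∎

**Lemma 3.** *Fix $\omega=(w,\gamma)$, and let $U$ hold the eigenvectors of $S_\omega$ selected in Algorithm 1. W.h.p., $\max_i\|T_i\|=O(1)$, and there is a matrix $\Theta$ whose columns form a basis of the range of $M_\omega$ such that*
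$$
\Theta^T\operatorname{diag}(\alpha)\Theta=I+o(1),\qquad\|\sqrt n\,U-Z\Theta\|=o(\sqrt n),
$$
$$
\max_i\Big\|\frac{\sqrt n}\rho\,U^TS_\omega\mathbf e_i-\Theta^TY_\omega(T_i)\Big\|=o(1).
$$

*Proof.* Let $M_0=M_{(w,0)}$ and $\Xi=X^T/\sqrt\rho=Z\nu^T+\Gamma/\sqrt\rho$, where $\Gamma$ has i.i.d. standard normal entries. Then
$$
S_\omega=E+\frac\rho n\big(ZM_0Z^T+\gamma\,\Xi\Xi^T\big),\qquad E=\sum_lw_lA_l-\frac\rho nZM_0Z^T .
$$
By [17, Theorem 5.2], a graph with independent edges of probability $O(\rho/n)$ satisfies $\|A-\mathbb EA\|=O(\sqrt\rho)$ w.h.p. We apply this to each $A_l$. Together with Chernoff and Gaussian tail bounds, and the independence of $E$ and $\Gamma$, it gives w.h.p.
$$
\|E\|\le C\sqrt\rho,\quad\max_i\|E_{i\cdot}\|_1\le C\rho,\quad\max_i\|T_i\|\le C,\quad\|\Gamma\|\le C\sqrt n,\quad\max_{i,j}|(E\Gamma)_{ij}|\le C\rho.\tag{11}
$$
Thus $\|S_\omega-\frac\rho nZM_\omega Z^T\|\le C\sqrt\rho$. By Weyl's inequality, $U$ has $\operatorname{rank}M_\omega$ columns, and their eigenvalues $\tau$ satisfy $c\rho\le|\tau|\le C\rho$.

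**Step 1: a resolvent estimate.** Let $f$ be a column of $Z$ or $\Xi$, and put $g=\tau(\tau I-E)^{-1}f$. We claim that w.h.p., uniformly over $c\rho\le|\tau|\le C\rho$,
$$
\|g-f-Ef/\tau\|_\infty=o(1).\tag{12}
$$

Condition on the attributes, so that $f$ is fixed with $\|f\|_\infty\le C$, and first fix $\tau$. Let $E^{(i)}$ be $E$ with row and column $i$ set to zero. Define $g^{(i)}$ from $E^{(i)}$ as $g$ is defined from $E$, and put $p=g^{(i)}-f$.

The vector $p$ and the event $\|E^{(i)}\|\le C\sqrt\rho$ are independent of row $i$, and that event is implied by (11). On it, $p_i=0$ and $\|p\|^2\le Cn/\rho$. The off-diagonal entries of row $i$ are independent and centered, are bounded by some $C_1\ge1$, and have variance $O(\rho/n)$. Conditionally on $E^{(i)}$, for $t>0$,
$$
\mathbb E\exp\Big(\pm\frac{t\,E_{i\cdot}p}{1+\|p\|_\infty}\Big)\le\exp\big(Ct^2e^{C_1t}\big).
$$
For $t=(\log\rho)/(2C_1)$, the right side is at most $n$. So, except with probability $2n^{-4}$,
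$$
|E_{i\cdot}p|\le\eta\rho\,(1+\|p\|_\infty),\qquad\eta=C/\log\rho.\tag{13}
$$

Suppose (13) holds for every $i$. Put $B=1+\|g\|_\infty$ and $\Delta_i=\|g-g^{(i)}\|$, so that $1+\|p\|_\infty\le CB+\Delta_i$. The identity $g-g^{(i)}=(\tau I-E)^{-1}(E-E^{(i)})g^{(i)}$ gives
$$
\Delta_i\le\frac C\rho\big(|E_{i\cdot}f|+|E_{i\cdot}p|+\sqrt\rho\big)\le C+C\eta(B+\Delta_i).
$$
Hence $\Delta_i\le CB$, and
$$
|E_{i\cdot}(g-f)|\le|E_{i\cdot}p|+\|E\|\Delta_i\le C\eta\rho B .
$$
Since $g-f-Ef/\tau=E(g-f)/\tau$, the left side of (12) is at most $C\eta B$. This gives $B\le C+C\eta B$, so $B\le C$, and (12) follows for the fixed $\tau$.

A union bound covers all $i$ and all $\tau$ in a grid of mesh $1/n$. The vector in (12) is $C\sqrt n$-Lipschitz in $\tau$, which extends the estimate to the whole range.

**Step 2: the eigenvectors.** Let $v$ be a column of $\sqrt n\,U$, with eigenvalue $\tau$. Put
$$
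\beta_1=\frac{M_0Z^Tv}n,\qquad\beta_2=\frac{\gamma\,\Xi^Tv}n,\qquad\zeta=Z\beta_1+\Xi\beta_2,\qquad\theta=\frac\rho\tau\,\frac{M_\omega Z^Tv}n .
$$
The vectors $\beta_1,\beta_2,\theta$ are bounded, and the eigenvalue equation reads $(\tau I-E)v=\rho\zeta$. By (11),
$$
\zeta=Z\Big(\frac\tau\rho\theta+o(1)\Big)+\frac{\Gamma\beta_2}{\sqrt\rho}.
$$
It follows that $\|v-Z\theta\|=o(\sqrt n)$, and that $E\zeta/\tau=EZ\theta/\rho+o(1)$ in every entry. Applying (12) to the columns that make up $\zeta$ gives, uniformly in $i$,
$$
\frac\tau\rho v_i=\zeta_i+\frac{(EZ\theta)_i}\rho+o(1).
$$
Since $Z^Tv/n=\operatorname{diag}(\alpha)\theta+o(1)$, the two terms on the right are
$$
\zeta_i=\big(M_0\operatorname{diag}(\alpha)\theta\big)_{\sigma(i)}+\gamma\sum_k\theta_k\alpha_k\frac{\nu_k^Tx_i}{\sqrt\rho}+o(1),
$$
$$
\frac{(EZ\theta)_i}\rho=\sum_{k,l}\theta_kw_l\frac{N_i(k,l)}\rho-\big(M_0\operatorname{diag}(\alpha)\theta\big)_{\sigma(i)}+o(1).
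$$
Their sum is $\theta^TY_\omega(T_i)+o(1)$.

Let $\Theta$ collect the vectors $\theta$, all of which lie in the range of $M_\omega$. Orthonormality of $U$ gives $\Theta^T\operatorname{diag}(\alpha)\Theta=I+o(1)$. So these $\operatorname{rank}M_\omega$ vectors are linearly independent and form a basis of that range. ∎
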